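# A NEARLY LINEAR TIME METHOD FOR POLYNOMIAL $l_\infty$ PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic algorithm is given for weighted best uniform approximation by polynomials with $n$ coefficients, on the real line or, with complex data, on the unit circle. The domain consists of $m$ points and $s$ intervals or arcs. On each interval or arc the weight is constant and the target is a polynomial (on the circle, a Laurent polynomial) of degree at most $N$, where $N\ge n$. It is proven that an error within a factor $1+\epsilon$ of the optimum is reached in $(m+sN)\log^{O(1)}((m+sN)/\epsilon)$ operations of exact arithmetic, square roots included. The bound does not depend on the weights or on the location of the points and intervals, and no nondegeneracy is assumed. In particular, the Remez problem for a polynomial target, and minimax filter design with a fixed number of bands, can be solved in nearly linear arithmetic time.

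**Key words.** Chebyshev approximation, weighted least squares, filter design, interior-point algorithm, hierarchical matrix, arithmetic complexity

**AMS subject classifications.** 65D15, 41A50, 65K05, 65Y20

## 1. Introduction.

Let $f$ be a function on a compact subset of the line or the circle. A basic computational task is to find the polynomial of given degree that is closest to $f$. On $m$ points and in the 2-norm, this takes $m\log^{O(1)}m$ arithmetic operations, because the normal equations are of Hankel or Toeplitz form. To our knowledge, no comparable bound has been published for the $\infty$-norm.

Three kinds of method are in use. Exchange methods descend from the Remez algorithm and include the Parks–McClellan algorithm [17], [19], [20]. A standard exchange step costs at least order $n^2$ operations. Interior-point methods come with global bounds. On a finite real set, the method of Lee and Sidford [14] with fast least squares solves needs about $m\sqrt n\log(1/\epsilon)$ operations. On a continuum, semidefinite formulations [7], [8] need about $\sqrt n\log(1/\epsilon)$ iterations, each of at least quadratic cost.

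The third kind works directly with weighted least squares problems. Coleman and Li [5] gave such a method and proved global and quadratic convergence under nondegeneracy assumptions. On their polynomial test problems it took between 7 and 11 iterations as $m$ grew from 100 to 2000. They also pointed out that structure in the least squares problems can be exploited. Their experiments suggest that an $l_\infty$ fit should cost little more than an $l_2$ fit.

In this paper we prove that this is so for polynomials, in the worst case and up to logarithmic factors. The result covers continuous domains and complex data. The algorithm differs from that of [5] and has four parts.

1. The domain is cut into cells. On each cell, a uniform bound on the residual becomes a small linear matrix inequality.
2. Three weighted least squares solves give the orthogonal projector onto the polynomials in compressed form, on a tree of logarithmic height.
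3. The problem is written as a semidefinite program in which each constraint involves only one path of that tree.
4. The central path of this program is followed without forming the iterates. All the steps together visit a nearly linear number of vertices.

Several ingredients have precedents. The matrix inequality in part 1 is standard [7]. Jakob-Chien and Alpert [12] applied polynomial projectors by combining the Christoffel–Darboux formula with multipole expansions [9]; see [1] for general rank bounds. Our tree is built by the empty-annulus splitting used in computational geometry [11].

The closest work to part 4 is the randomized, nearly linear time algorithm of Dong, Lee, and Ye [6] for linear programs of small treewidth, extended to semidefinite programs by Gu and Song [10]. Those algorithms build on partial updating [13] and on robust central paths [4], [15], and they detect moving variables by random sketches. Our solver belongs to the same family, but it is deterministic and is analyzed here in full.

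We count real arithmetic operations, square roots, and comparisons, all performed exactly. The vector of ones is $e$, the conjugate transpose of $A$ is $A^*$, and $S\succeq0$ means that $S$ is Hermitian and positive semidefinite. Every vertex of a tree is regarded as lying below itself.

The problem is posed on the unit circle. Let $B_1,\dots,B_s$ be closed arcs, called *bands*, and let $B_{s+1},\dots,B_{s+m}$ be single points. Each $B_j$ has a constant weight $w_j>0$ and a target $f_j$. On a band, $f_j$ is a Laurent polynomial with exponents in $[-N,N]$. At a point it is a complex number. With $p_x(\zeta)=\sum_{l=1}^n x_l\zeta^{l-1}$, we consider

$$
\min_{x\in\mathbb C^n}\ \psi(x)\overset{\rm def}{=}\max_j\ \max_{\zeta\in B_j}w_j|f_j(\zeta)-p_x(\zeta)|\quad\text{subject to}\quad Cx=\hat c. \tag{1.1}
$$

The matrix $C$ has $q\ge0$ rows, and $\psi^*$ denotes the optimal value.

*Assumption.* The bands have positive length and disjoint interiors. The points are distinct and lie on no band. Moreover, $N\ge\max(n,5)$, the matrix $C$ has rank $q$, and $m>n$ if $s=0$.

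The symbol $\tilde O$ hides a fixed power of $q+\log(2(m+sN)/\epsilon)$, and nothing else.

**THEOREM 1.** *For every $\epsilon\in(0,1]$, Algorithm 2 below computes, deterministically and in $\tilde O(m+sN)$ operations, a vector $x$ with $Cx=\hat c$ and $\psi(x)\le(1+\epsilon)\psi^*$.*

The real problem is derived from this in Corollary 9. Our bound is polynomial rather than linear in $\log(1/\epsilon)$. It therefore improves the bounds quoted above whenever $\log(1/\epsilon)$ is at most a sufficiently small power of $n$.

## 2. A local description of the norm.

Put $\epsilon'=\epsilon/6$, and let $d$ be the least positive integer with $3^{11}4^{-d}\le\epsilon'$.

**2.1. Cells and nodes.** Cut each band into four equal arcs. An arc with midpoint $\zeta_0$ and half-angle $\theta_0$ is parametrized by

$$
\zeta(\xi)=\zeta_0\left(\sqrt{1-\kappa^2\xi^2}+\mathrm i\kappa\xi\right)^2,\qquad -1\le\xi\le1,\quad \kappa=\sin(\theta_0/2)\le\tfrac12 .
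$$

The points $\xi=\pm(1-l^2/N^2)$, $0\le l\le N$, divide it into $2N$ *cells*. A cell $[\xi_0-\lambda,\xi_0+\lambda]$ receives the $2d+1$ *nodes* $\zeta(\xi_0+\lambda a/(d+1))$, $a=-d,\dots,d$. Each isolated point is also a cell, with one node. There are $K=m+8sN$ cells and $M\le(2d+1)K$ distinct nodes $\zeta_1,\dots,\zeta_M$, and $M>n$.

Let $r(x)=b-Ax\in\mathbb C^M$ list the weighted residuals at the nodes. Given any $r\in\mathbb C^M$, let $\pi_i$ be the polynomial of degree at most $2d$, in the variable $(\xi-\xi_0)/\lambda$, that interpolates $r$ on cell $i$. At an isolated point $\pi_i$ is constant. Define the norm

$$
\hat\psi(r)=\max_i\max_{[-1,1]}|\pi_i| .
$$

Bounding each factor of the Lagrange basis by $2d+2$ gives

$$
\|r\|_\infty\le\hat\psi(r)\le\Lambda\|r\|_\infty,\qquad \Lambda=(2d+1)(2d+2)^{2d}. \tag{2.1}
$$

**LEMMA 2.** *For all $x$, $|\hat\psi(r(x))-\psi(x)|\le\epsilon'\psi(x)$.*

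*Proof.* Let $F$ be a Laurent polynomial with exponents in $[-N,N]$ and with $|F|\le1$ on one of the arcs. It suffices to show that its interpolation error on each cell of that arc is at most $\epsilon'$.

Since $(\zeta/\zeta_0)^{\pm1}=1-2\kappa^2\xi^2\pm2\mathrm i\kappa\xi\sqrt{1-\kappa^2\xi^2}$, we have

$$
F(\zeta(\xi))=F_0(\xi)+\sqrt{1-\kappa^2\xi^2}\,F_1(\xi),
$$

where $F_0$ is an even and $F_1$ an odd polynomial, both of degree at most $2N$. Taking even and odd parts gives $|F_0|\le1$ and $|F_1|\le2/\sqrt3$ on $[-1,1]$.

The cell between the indices $l$ and $l+1$ has $\lambda=(2l+1)/(2N^2)<1/N$ and

$$
1-\xi_0^2\ge1-|\xi_0|=\frac{l^2+(l+1)^2}{2N^2}\ge N^2\lambda^2 .
$$

Let $\xi$ be complex with $|\xi-\xi_0|\le5\lambda$, and define $\varrho\ge1$ by $\varrho+\varrho^{-1}=|1-\xi|+|1+\xi|$. For $a>0$ we have $|a+z|\le a+\operatorname{Re}z+|z|^2/(2a)$. Applying this with $a=1\pm\xi_0$,

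$$
2+\ln^2\varrho\le\varrho+\varrho^{-1}\le2+\frac{|\xi-\xi_0|^2}{1-\xi_0^2}\le 2+\frac{25}{N^2}.
$$

By Bernstein's lemma, a polynomial of degree at most $2N$ that is bounded by 1 on $[-1,1]$ is bounded at $\xi$ by $\varrho^{2N}\le3^{10}$. Also $|\xi|<2$, so the square root is analytic and at most $\sqrt2$ in modulus. Hence $F(\zeta(\xi))$ is analytic and bounded by $3^{11}$ on the disc $|\xi-\xi_0|\le5\lambda$. Hermite's remainder formula on the boundary of this disc bounds the interpolation error by $\frac54\,3^{11}(2/4)^{2d+1}\le\epsilon'$. □

**2.2. A matrix inequality.** Let $D=4d+1$. For a polynomial $\pi$ of degree at most $2d$, let $\hat\pi\in\mathbb C^D$ be the coefficient vector of $\hat\pi(z)=z^{2d}\pi((z+z^{-1})/2)$. Then

$$
\|\hat\pi\|_2\le\max_{|z|=1}|\hat\pi(z)|=\max_{[-1,1]}|\pi|.
$$

Let $\mathcal X$ be the space of Hermitian $D\times D$ matrices each of whose diagonals has sum zero.

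**LEMMA 3** (see [7]). *We have $\max_{[-1,1]}|\pi|\le t$ if and only if some $X\in\mathcal X$ satisfies*

$$
\begin{bmatrix}(t/D)I+X&\hat\pi\\ \hat\pi^*&t\end{bmatrix}\succeq0. \tag{2.2}
$$

*In that case $X$ can be chosen with $\|X\|_F\le t$.*

*Proof.* For $|z|=1$ put $a^*=(1,z,\dots,z^{D-1})$. A Hermitian $X$ belongs to $\mathcal X$ exactly when $a^*Xa=0$ for all such $z$. Compressing (2.2) by $\operatorname{diag}(a,1)$ therefore gives $|\hat\pi(z)|\le t$.

For the converse we may assume $t>0$. By the Fejér–Riesz theorem, $t^2-|\hat\pi(z)|^2=|\hat\sigma(z)|^2$ on the circle for a polynomial $\hat\sigma$ of degree less than $D$. The matrix $Q=(\hat\pi\hat\pi^*+\hat\sigma\hat\sigma^*)/t$ satisfies $a^*Qa=t$, $\operatorname{tr}Q=t$, and $Q\succeq\hat\pi\hat\pi^*/t$. Take $X=Q-(t/D)I$. □

## 3. The least squares projector.

**3.1. Least squares solves.** Let $w$ list the weights at the nodes, and let $Z=\operatorname{diag}(\zeta_j)$. The columns of $A$ are $w,Zw,\dots,Z^{n-1}w$. Since $Z$ is unitary, $A^*A$ is a positive definite Toeplitz matrix.

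We use two classical facts. A Vandermonde matrix or its transpose can be applied to a vector, and a polynomial can be interpolated, in a nearly linear number of operations [18]. The same holds for solving a nonsingular Toeplitz system [2]. Hence $b$ can be formed, and each least squares problem with matrix $A$ solved, in $\tilde O(M)$ operations.

This remains true under the constraint $Cx=\hat c$. If $\hat x$ is the unconstrained solution and $W=(A^*A)^{-1}C^*$, the constrained solution is $\hat x+W(CW)^{-1}(\hat c-C\hat x)$.

Let $P_0$ be the orthogonal projector onto the range of $A$, and let $P$ be the orthogonal projector onto $\mathcal L=\{Ax:Cx=0\}$. Since $(AW)^*Ax=Cx$, we have $P=P_0-YY^*$, where the $q$ columns of $Y$ are an orthonormal basis of the range of $AW$.

**LEMMA 4.** *Let $u$ and $v$ be the normalized least squares residuals of $w$ and $Z^nw$ with respect to the columns $Zw,\dots,Z^{n-1}w$. Then*

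$$
(P_0)_{jl}=\frac{\zeta_l(u_j\bar u_l-v_j\bar v_l)}{\zeta_l-\zeta_j},\qquad j\ne l. \tag{3.1}
$$

*Proof.* Let $\Pi$ project onto the span of those columns. Then $P_0=\Pi+uu^*$ and $ZP_0Z^*=\Pi+vv^*$. Subtract and compare entries. □

Equation (3.1) is the Christoffel–Darboux formula.

**3.2. The tree.** The nodes may cluster at arbitrarily many scales. The next construction is insensitive to this.

**LEMMA 5.** *Let $0<\delta_1<1$ with $\log(1/\delta_1)=\tilde O(1)$. In $\tilde O(M)$ operations one can construct a binary tree of height $h=O(\log K)$, whose leaves are the cells, and a matrix*

$$
\tilde P=\sum_\omega U_\omega V_\omega^*,\qquad \max_{j,l}|\tilde P_{jl}-P_{jl}|\le\delta_1 .
$$

*The sum is over the vertices. The matrices $U_\omega$ and $V_\omega$ have at most $\mu=\tilde O(1)$ columns and vanish in the rows of cells not below $\omega$. The columns of $V_\omega$ are orthonormal, and $\|U_\omega\|_2\le3M$.*

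*Proof.* Choose one node of each cell as its representative. We describe how to split a set of $K'$ cells and how to approximate the block of $P_0$ that joins the two parts. If $K'\le72$, split the set evenly and use (3.1) exactly.

Otherwise put $\ell=\lceil K'/72\rceil$. Find a smallest closed disc that is centered at a representative and contains at least $\ell$ representatives. Sorting around the circle and binary search do this in $\tilde O(K')$ operations. Call the center $\zeta_c$ and the radius $\rho>0$. The concentric disc of radius $2\rho$ is covered by 36 squares of diameter less than $\rho$. By minimality it contains at most $36(\ell-1)<K'/2$ representatives.

Divide $(\rho,2\rho)$ into $M+1$ equal open intervals. One of them, $(\rho',\rho'')$, contains none of the numbers $|\zeta_j-\zeta_c|$. Call a node *inner* if this number is at most $\rho'$, and *outer* otherwise. Split the cells according to their representatives. Each part has at least $K'/72$ cells, so the height is $O(\log K)$.

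A cell with nodes of both kinds has in its interior a point at distance $(\rho'+\rho'')/2$ from $\zeta_c$. There are at most two such cells. Their rows and columns are treated exactly, which adds $O(d)$ to the rank.

The outer nodes lie on the arc $\{|\zeta|=1:|\zeta-\zeta_c|\ge\rho''\}$. The distance from an inner node to this arc is attained at an endpoint and lies in $[\rho/(M+1),4\rho]$. The inner nodes at a distance in $[a,2a)$ thus lie in two discs of radius $2a$, and they can be divided into $O(1)$ groups of diameter at most $a/2$. Taking dyadic values of $a$ gives $O(\log M)$ groups.

Fix a member $\zeta_g$ of a group. For $\zeta_j$ in that group and $\zeta_l$ outer,

$$
\sum_{a=0}^{k-1}\frac{(\zeta_j-\zeta_g)^a}{(\zeta_l-\zeta_g)^{a+1}}=\frac{1-\vartheta^k}{\zeta_l-\zeta_j},\qquad \vartheta=\frac{\zeta_j-\zeta_g}{\zeta_l-\zeta_g},\quad|\vartheta|\le\tfrac12 .
$$

Substitution in (3.1) gives a block of rank at most $2k$ whose entries have relative error at most $2^{-k}$. Since $|(P_0)_{jl}|\le1$, the absolute error obeys the same bound. Choose the least $k$ with $2^{-k}\le\delta_1/M$. The opposite block is the conjugate transpose.

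Within a cell, the off-diagonal entries are taken from (3.1). For the diagonal, compute $P_0e$ by one least squares solve and subtract the row sums of the approximate off-diagonal part. The error is at most $\delta_1$. Finally, add $-YY^*$ to the term of the root.

Each term now has rank $O(d+q+k\log M)$ and entries of modulus at most 3. Orthonormalizing its right factor gives the stated bound on $U_\omega$. Each level of the tree costs $\tilde O(M)$ operations. □

## 4. A path-following algorithm on a tree.

This section and the next are independent of the approximation problem. Consider a binary tree with $K\ge2$ leaves and height $h$, in which every internal vertex has two children. Each vertex $\omega$ owns a block $y_\omega$ of a real vector $y$. For a leaf $i$, the vector $y_{[i]}=E_iy$ collects the blocks on the path from the root to $i$. We solve

$$
\min\ c^Ty\quad\text{subject to}\quad S_i(y_{[i]})\succeq0,\qquad i=1,\dots,K, \tag{4.1}
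$$

where $c^Ty$ is one of the variables of the root and each $S_i$ is affine. The length of $y_{[i]}$ and the order of $S_i$ are at most $\nu$.

*Assumption.* A point $y^0$ and a number $R\ge2$ are given. Each set $\Omega_i=\{z:S_i(z)\succ0\}$ contains the open ball of radius $1/R$ about $y^0_{[i]}$ and lies in the concentric ball of radius $R$.

Let $\phi_i=-\log\det S_i$. Its Hessian at $z\in\Omega_i$ is positive definite because $\Omega_i$ is bounded. It defines a norm $\|\cdot\|_z$, with dual norm $\|\cdot\|_z^*$. We use the standard self-concordance estimates [16]: $\|\nabla\phi_i(z)\|_z^*\le\sqrt\nu$, and if $\rho=\|z'-z\|_z<1$, then $z'\in\Omega_i$ and

$$
\|v\|_{z'}^*\le\frac{\|v\|_z^*}{1-\rho},\qquad
\|\nabla\phi_i(z')-\nabla\phi_i(z)-\nabla^2\phi_i(z)(z'-z)\|_z^*\le\frac{\rho^2}{1-\rho}. \tag{4.2}
$$

If $S_i(z')\succeq0$, put $Q=S_i(z)^{-1/2}S_i(z')S_i(z)^{-1/2}\succeq0$. Since $\|Q\|_F\le\operatorname{tr}Q$,

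$$
\nabla\phi_i(z)^T(z'-z)+\|z'-z\|_z=\operatorname{tr}(I-Q)+\|Q-I\|_F\le2\nu . \tag{4.3}
$$

The open unit ball of $\|\cdot\|_z$ about $z$ lies in $\Omega_i$. This fact, (4.3), and the assumption give

$$
\|v\|_z^*\le R\|v\|_2,\qquad \|\nabla\phi_i(y^0_{[i]})\|_2\le2\nu R. \tag{4.4}
$$

**4.1. The linear model.** Leaf $i$ stores an *anchor* $z_i$, the Hessian $H_i=\nabla^2\phi_i(z_i)$, a step number $k_i$, a *span* $\tau_i\ge1$, and a *defect* vector $\beta_i$. For $k_i\le k\le k_i+2\tau_i$, the gradient of $\phi_i$ is modeled by

$$
G_i(z,k)=\nabla\phi_i(z_i)+H_i(z-z_i)+\Big(1-\frac{k-k_i}{2\tau_i}\Big)\beta_i .
$$

The leaf is *due* at step $k_i+2\tau_i$. The iterate $y^k$ is defined by the linear system

$$
c^k+\sum_iE_i^TG_i(y^k_{[i]},k)=0, \tag{4.5}
$$

where

$$
c^k=\sigma_kc^0+\eta_kc,\qquad c^0=-\sum_iE_i^T\nabla\phi_i(y^0_{[i]}).
$$

The matrix of this system, $H=\sum_iE_i^TH_iE_i$, is positive definite.

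To *refresh* leaf $i$ at step $k$ is to make the assignments

$$
\beta_i\leftarrow G_i(y^k_{[i]},k)-\nabla\phi_i(y^k_{[i]}),\qquad z_i\leftarrow y^k_{[i]},\qquad \tau_i\leftarrow k-k_i,\qquad k_i\leftarrow k,
$$

and to recompute $H_i$. A refresh leaves $G_i(y^k_{[i]},k)$ unchanged, so $y^k$ still solves (4.5). The linearization error is then removed gradually, over twice the number of steps since the preceding refresh.

**4.2. The algorithm.** Let $\epsilon_0\in(0,1]$ be the required accuracy. For an integer $J$, put

$$
\gamma=\frac1{8J^4},\qquad \delta=J\gamma,\qquad \alpha=\frac{\gamma}{6\sqrt{K\nu}}.
$$

The schedule starts from $\sigma_0=1$, $\eta_0=0$ and has three stages.

1. Multiply $\sigma$ by $1-\alpha$ at each step, until $\sigma\le1/(4K\nu R^2)$.
2. In one step, set $\eta=\alpha/R$.
3. Multiply $\eta$ by $1+\alpha$ at each step, until $\eta\ge3K\nu/\epsilon_0$.

The number of steps is

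$$
T=O\big(J^4\sqrt{K\nu}\,\log(JK\nu R/\epsilon_0)\big). \tag{4.6}
$$

We take the least $J\ge h+1$ with $J\ge8+\log_2T$. By (4.6), $J=O(h+\log(K\nu R/\epsilon_0))$.

Let $k_\omega$ be the last step at which the vertex $\omega$ was visited. At step $k$, before any refresh, the *drift* of $\omega$ is

$$
\Big(\sum_{i\text{ below }\omega}\|y^k_{[i]}-y^{k_\omega}_{[i]}\|_{z_i}^2\Big)^{1/2}.
$$

> Set $z_i\leftarrow y^0_{[i]}$, $\tau_i\leftarrow1$, $\beta_i\leftarrow0$ at all leaves, and $k_\omega\leftarrow0$ at all vertices. For $k=1,\dots,T$:
>
> *Step 1.* Advance the schedule. The stored data now define $y^k$ implicitly by (4.5).
>
> *Step 2.* Visit the root. At each visited vertex, visit every child that has drift at least $\gamma$ or a due leaf below it.
>
> *Step 3.* Refresh the visited leaves. Set $k_\omega\leftarrow k$ at the visited vertices.
>
> After the last step, form and return the final iterate.

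FIG. 1. *Algorithm* 1.

## 5. Global convergence and cost.

Let $m_i(k)=\|y^k_{[i]}-y^{k-1}_{[i]}\|_{z_i}$, with the anchor held at the start of step $k$, and let $m_i(0)=0$. The main point is that removing the defects never forces a long step.

**LEMMA 6.** *Algorithm 1 is well defined. At the end of each step $k$, and for every leaf $i$,*

$$
\sum_jm_j(k)^2\le\gamma^2, \tag{5.1}
$$

$$
\|y^k_{[i]}-z_i\|_{z_i}\le h\gamma, \tag{5.2}
$$

$$
\|\beta_i\|_{z_i}^*\le4\delta^2\big(8+\log_2(T/\tau_i)\big), \tag{5.3}
$$

$$
\|\beta_i\|_{z_i}^*\le4J^3\gamma\sum_{k_i-\tau_i<l\le k_i}m_i(l). \tag{5.4}
$$

*Proof.* The claims hold for $k=0$. Assume them through step $k-1$. Note that (5.3) implies

$$
\|\beta_i\|_{z_i}^*\le4J^3\gamma^2\le\delta. \tag{5.5}
$$

Write $\|v\|_*^2=v^TH^{-1}v$, with the anchors held at the start of step $k$. The Cauchy–Schwarz inequality gives

$$
\Big\|\sum_iE_i^Tv_i\Big\|_*^2\le\sum_i(\|v_i\|_{z_i}^*)^2. \tag{5.6}
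$$

Subtracting (4.5) at step $k-1$ from (4.5) at step $k$ yields

$$
H(y^k-y^{k-1})=-(c^k-c^{k-1})+\sum_iE_i^T\frac{\beta_i}{2\tau_i}. \tag{5.7}
$$

The $*$-norm of the left side is $(\sum_jm_j(k)^2)^{1/2}$. We bound each term on the right by $\gamma/2$.

By (4.5), (5.2), (5.5), and (5.6),

$$
\|c^{k-1}\|_*\le\sqrt K(\sqrt\nu+2\delta)\le2\sqrt{K\nu}.
$$

By (4.4) and (5.6), $\|c\|_*\le R$ and $\|c^0\|_*\le2\sqrt K\nu R^2$. Thus $\|c^k-c^{k-1}\|_*$ is at most $2\alpha\sqrt{K\nu}$ in the first stage and at most $\alpha$ in the second. In the third stage $\|\sigma c^0\|_*\le1$, so it is at most $\alpha(2\sqrt{K\nu}+1)$. All three bounds are at most $\gamma/2$.

For the second term, note that $k\le k_i+2\tau_i$, because due leaves are always refreshed. Every index $l$ in (5.4) therefore satisfies $1\le k-l\le3\tau_i$. By (5.4) and the Cauchy–Schwarz inequality,

$$
\Big(\frac{\|\beta_i\|_{z_i}^*}{2\tau_i}\Big)^2\le\frac{16J^6\gamma^2}{4\tau_i}\sum_{k_i-\tau_i<l\le k_i}m_i(l)^2\le16J^6\gamma^2\sum_{l<k}\frac{m_i(l)^2}{k-l}.
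$$

Sum over $i$ and use (5.1) at the earlier steps. The result is at most

$$
16J^6\gamma^4(1+\ln T)\le16J^7\gamma^4\le\gamma^2/4 .
$$

With (5.6) and (5.7), this proves (5.1).

Now let leaf $i$ be refreshed at step $k$. Denote its old span and defect norm by $\tau$ and $\beta$, and the new ones by $\tau'$ and $\beta'$. Its distance $\rho$ from the old anchor is at most $(h+1)\gamma\le\delta\le1/4$, so the new anchor lies in $\Omega_i$. With $\theta=1-\tau'/(2\tau)$, (4.2) and (5.5) give

$$
\beta'\le\frac{\theta\beta}{1-\rho}+\frac{\rho^2}{(1-\rho)^2}\le\theta\beta+4\delta\rho . \tag{5.8}
$$

Put $a=8+\log_2(T/\tau)\ge8$ and $a'=8+\log_2(T/\tau')$. If $\tau'\le\tau/2$, then $\beta'\le4\delta^2(a+1)\le4\delta^2a'$. Otherwise $\theta\le3/4$, and $a'\ge a-1$ because $\tau'\le2\tau$. In that case

$$
\beta'\le4\delta^2(\tfrac34a+1)\le4\delta^2(a-1)\le4\delta^2a' .
$$

This proves (5.3).

If the leaf was due, then $\theta=0$ and $\beta'\le4J\gamma\rho$. If it was not due, then $\rho\ge\gamma$, and (5.3) gives $\beta'\le4J^3\gamma^2\le4J^3\gamma\rho$. In both cases $\rho$ is at most the sum of $m_i(l)$ over the last $\tau'$ steps. This proves (5.4).

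Finally, along the path from the root to leaf $i$, the numbers $k_\omega$ decrease from $k$ to $k_i$. Suppose that a parent $\omega$ and its child $\omega'$ on this path have $k_\omega>k_{\omega'}$. At step $k_\omega$ the child was tested and not visited, and leaf $i$ already had its present anchor. Hence $\|y^{k_\omega}_{[i]}-y^{k_{\omega'}}_{[i]}\|_{z_i}<\gamma$. Adding at most $h$ such differences proves (5.2). □

**LEMMA 7.** *Algorithm 1 makes $O(J^3(K+T\sqrt K))$ visits. Each visit costs $\nu^{O(1)}$ operations, and initialization and output cost $K\nu^{O(1)}$.*

*Proof.* Put $m_\omega(k)=(\sum_{i\text{ below }\omega}m_i(k)^2)^{1/2}$. No anchor below $\omega$ changes between visits to $\omega$. Its drift is therefore at most the sum of $m_\omega(l)$ over the steps since its last visit.

The vertices at one depth have disjoint sets of leaves. By (5.1), their values $m_\omega(l)$ add up to at most $\gamma\sqrt K$ at each step. Drift thus causes at most $T\sqrt K$ visits at each depth, and at most $hT\sqrt K$ in all.

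Refreshing a due leaf doubles its span, which never exceeds $T$. A leaf therefore has at most $J$ such refreshes in a row, and their total number is at most $J(K+hT\sqrt K)$. Each causes at most $h$ visits below the root. Adding the $T$ visits to the root gives the stated count.

For the implementation, observe that (4.5) minimizes a strictly convex quadratic function of $y$. This function is a sum over the leaves of quadratic forms in $(y_{[i]},k,\sigma,\eta,1)$. Let $u_\omega$ consist of the variables of the proper ancestors of $\omega$, together with $(k,\sigma,\eta,1)$. Given $u_\omega$, the minimizing variables below $\omega$ are linear in $u_\omega$ and depend only on the data of the leaves below $\omega$. At $\omega$ we store:

1. the minimum of the terms below $\omega$, as a quadratic form in $u_\omega$;
2. the linear map from $u_\omega$ to the minimizing $y_\omega$;
3. the quadratic form taking a change in $u_\omega$ to $\sum_{i\text{ below }\omega}\|\Delta y_{[i]}\|_{z_i}^2$, where $\Delta y$ is the resulting change in $y$;
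4. the earliest due step below $\omega$;
5. the value of $u_\omega$ at step $k_\omega$.

Items 1–4 are obtained from those of the children by one block elimination and substitution, on matrices of order $O(\nu)$. The pivot block is positive definite because every $H_i$ is.

A refresh preserves (4.5), and the data below $\omega$ change only when $\omega$ is visited. Consequently, items 3 and 5 give the exact drift of a child as soon as its parent's variables are known. Step 2 is thus a downward pass through the visited vertices. After Step 3, an upward pass through the same vertices restores items 1–5. Initialization and output each take one pass through the whole tree. □

**THEOREM 8.** *Under the assumption of §4, Algorithm 1 returns a feasible point of (4.1) whose value is within $\epsilon_0$ of the minimum. It uses $K\,(\nu+h+\log(KR/\epsilon_0))^{O(1)}$ operations.*

*Proof.* The cost follows from Lemma 7 and (4.6). Let $y,\sigma,\eta$ be the final values. Feasibility follows from (5.2). By (4.2), (4.5), (5.2), and (5.5),

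$$
\sigma c^0+\eta c+\sum_iE_i^T(\nabla\phi_i(y_{[i]})+v_i)=0,\qquad\|v_i\|^*_{y_{[i]}}\le1 .
$$

For any feasible $y'$, (4.3) now gives $(\sigma c^0+\eta c)^T(y-y')\le2K\nu$. By (4.4), $\sigma|(c^0)^T(y-y')|\le4\sigma K\nu R^2\le1$. Hence $c^T(y-y')\le3K\nu/\eta\le\epsilon_0$. □

## 6. The $l_\infty$ algorithm.

Let $x^0$ minimize $\|r(x)\|_2$ subject to $Cx=\hat c$, and put $r^0=r(x^0)$. If $r^0=0$, then $\psi(x^0)=0$ by Lemma 2. Otherwise, scale the targets and $\hat c$ so that $\|r^0\|_2=1$.

The feasible residuals form the set $r^0+\mathcal L$, with $r^0\perp\mathcal L$. Lemma 2 and (2.1) give

$$
M^{-1/2}\le\psi^*\le\psi(x^0)\le2\Lambda . \tag{6.1}
$$

If $x^{\rm opt}$ solves (1.1), then $g^{\rm opt}=r(x^{\rm opt})-r^0$ lies in $\mathcal L$, and $\|g^{\rm opt}\|_2\le\Gamma\overset{\rm def}{=}2\Lambda\sqrt M$. Put

$$
\epsilon_0=\frac{\epsilon'}{\sqrt M}\le\epsilon'\psi^*,\qquad\delta_1=\frac{\epsilon_0}{2\Lambda M\Gamma}.
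$$

Apply Lemma 5 with this $\delta_1$, and then put

$$
\delta_2=\frac{\epsilon_0}{6\Lambda(h+1)\mu MK}.
$$

**6.1. The semidefinite program.** We seek a residual $r^0+Pg$. The root owns a real variable $t$. Leaf $i$ owns the entries of $g$ in cell $i$ and a matrix $X_i\in\mathcal X$, expressed in an orthonormal basis. Complex variables count as pairs of real ones.

The products $V_\omega^*g$ couple many leaves, so we introduce vectors $\chi(\omega,\omega')$ to represent their partial sums over the cells below $\omega'$. The vector $\chi(\omega,\omega)$ is a variable owned by $\omega$. If $\omega'$ is below $\omega$ and has children $\omega_1,\omega_2$, then $\chi(\omega,\omega_1)$ is a variable owned by $\omega'$, and we define

$$
\chi(\omega,\omega_2)=\chi(\omega,\omega')-\chi(\omega,\omega_1).
$$

Each $\chi(\omega,i)$ is then a linear function of $y_{[i]}$, and $\sum_{i\text{ below }\omega}\chi(\omega,i)=\chi(\omega,\omega)$ identically. The entries in cell $i$ of

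$$
\tilde g=\sum_\omega U_\omega\chi(\omega,\omega)
$$

also depend only on $y_{[i]}$.

Let $g^i$ be $g$ with the entries outside cell $i$ set to zero. We minimize $t$ subject to the following constraints at each leaf $i$:

- (a) inequality (2.2) for $t$, $X_i$, and the interpolant of $r^0+\tilde g$ on cell $i$;
- (b) $\|\chi(\omega,i)-V_\omega^*g^i\|_\infty\le\delta_2$ for every $\omega$ on the path to $i$;
- (c) $\|g^i\|_\infty\le\Gamma$ and $\|y_{[i]}\|_\infty\le\Gamma+2D(\Lambda+1)$.

A bound on the modulus of a complex number is a Hermitian matrix inequality of order 2. The program therefore has the form (4.1), with block diagonal $S_i$ and $\nu=\tilde O(1)$.

Start from $t=D(\Lambda+1)$, with all other variables zero. At this point the matrix in (a) is at least $I$, because $\|\hat\pi\|_2\le\Lambda$. The other constraints have slack at least $\delta_2$. The linear part of $S_i$ has norm at most $(M\Lambda\nu)^{O(1)}$, and (c) bounds $\Omega_i$. Hence the assumption of §4 holds with

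$$
R=(M\Lambda\nu/\delta_2)^{O(1)},\qquad\log R=\tilde O(1).
$$

> *Step 1.* Form the cells and nodes. Compute $x^0$, and return it if $r^0=0$. Otherwise normalize $r^0$.
>
> *Step 2.* Construct the tree and $\tilde P$ by Lemma 5.
>
> *Step 3.* Minimize $t$ subject to (a)–(c), to accuracy $\epsilon_0$, by Algorithm 1.
>
> *Step 4.* Let $x'$ minimize $\|Ax'-g\|_2$ subject to $Cx'=0$. Return $x=x^0-x'$, undoing the normalization.

FIG. 2. *Algorithm* 2.

*Proof of Theorem 1.* Section 3.1, Lemma 5, and Theorem 8 bound the cost by $\tilde O(K)=\tilde O(m+sN)$. The output satisfies $Cx=\hat c$ and $r(x)=r^0+Pg$.

At any point satisfying (b) and (c), we have $\|\chi(\omega,\omega)-V_\omega^*g\|_\infty\le K\delta_2$. Therefore

$$
\|\tilde g-Pg\|_\infty\le(h+1)\mu\cdot3M\cdot K\delta_2+M\delta_1\Gamma=\epsilon_0/\Lambda .
$$

By (2.1),

$$
|\hat\psi(r^0+\tilde g)-\hat\psi(r^0+Pg)|\le\epsilon'\psi^*. \tag{6.2}
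$$

Take $g=g^{\rm opt}$ and let the $\chi$'s be the exact partial sums. Their entries are at most $\Gamma$ in modulus, since $V_\omega$ has orthonormal columns. By Lemma 2, (6.2), and Lemma 3, constraint (a) can be met with $t=(1+2\epsilon')\psi^*\le3\Lambda$ and $\|X_i\|_F\le t$. This point satisfies (a)–(c).

The computed point thus has $t\le(1+3\epsilon')\psi^*$. Applying the same three results to it gives

$$
(1-\epsilon')\psi(x)\le\hat\psi(r^0+Pg)\le t+\epsilon'\psi^*\le(1+4\epsilon')\psi^* .
$$

Since $\epsilon'\le1/6$, we conclude that $\psi(x)\le(1+6\epsilon')\psi^*=(1+\epsilon)\psi^*$. □

*Note.* When $q=0$, Algorithm 2 solves five polynomial least squares problems: one each for $x^0$, $u$, $v$, $P_0e$, and $x'$.

**6.2. Consequences.**

**COROLLARY 9.** *Let $q=0$. Theorem 1 remains true for real polynomials of degree less than $n$ on $s$ compact real intervals and $m$ real points, where the data are real and the target on each interval is a polynomial of degree at most $N$.*

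*Proof.* By an affine change of variable, place the domain in $[-\frac12,\frac12]$. Substitute $z=(\zeta+\zeta^{-1})/2$ and multiply the targets by $\zeta^{n-1}$. This gives an instance of (1.1) with parameters $2m$, $2s$, $2N$, and $2n-1$. Every real polynomial of degree less than $n$ yields an approximant for this instance with the same error.

Conversely, given an approximant $p_x$, put $F(\zeta)=\zeta^{1-n}p_x(\zeta)$. Then $\frac12\operatorname{Re}(F(\zeta)+F(\bar\zeta))$ is a real polynomial in $z$ of degree less than $n$, and its error is no larger. All changes of representation can be made by fast evaluation and interpolation. □

The case $s=0$ contains the polynomial test problems of [5]. The case $s=1$, $m=0$ is the classical Remez problem for a target of degree $N$, now solved in $\tilde O(N)$ operations. With constant targets on a fixed number of intervals, we obtain the odd-length linear-phase filter design problem of [19], solved in $\tilde O(n)$ operations.

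Side constraints give the optimal value of the total variation problem used in super-resolution [3].

**COROLLARY 10.** *Let $0\ne a\in\mathbb C^n$. The least total variation of a complex measure on the unit circle whose moments of orders $0,\dots,n-1$ are $a_1,\dots,a_n$ can be computed within a factor $1+\epsilon$ in $n\log^{O(1)}(2n/\epsilon)$ operations.*

*Proof.* By the Hahn–Banach and Riesz representation theorems, this value is $1/\psi^*$ for the problem with zero target, unit weight on two half-circles, and the single constraint $a^Tx=1$. □

## 7. Conclusions.

We have shown that best uniform polynomial approximation on the line or the circle, for discrete or piecewise polynomial data as specified in §1, takes $\tilde O(m+sN)$ arithmetic operations. For a fixed number of bands and accuracy inverse polynomial in the problem size, this is the size of the input and output up to logarithmic factors.

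The result concerns exact arithmetic. We have not analyzed rounding errors or tested the method numerically, and the power of the logarithm is large. We also make no claim about the iteration counts of the Remez algorithm or of the method of [5]. It remains open whether a numerically stable algorithm can achieve the same cost.
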